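# Certainty Equivalence and Minimax Regret for Many-Server Admission Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss system with $c$ servers and a load of order $c$ makes about $cT$ admission decisions in $T$ mean service times. With $m$ job classes of unknown arrival rates, the regret bound of Weber, Bušić and Zhu (2024) for this system is $O(\sqrt{mcT\log T}+c\log T)$. We ask whether the cost of learning has to grow with the system in this way. We prove that the minimax regret over all arrival rates and all numbers of classes is $\Theta(\sqrt T+\sqrt c\log T)$, with absolute constants, for every $c\ge1$ and $T\ge4$. To leading order, a system of any size costs no more to learn than a single server. A certainty equivalence algorithm attains the bound. The absence of a waiting room matters: with $\lceil\sqrt c\rceil$ waiting places and a holding cost, the minimax regret is $\Omega(\sqrt{cT})$.

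## 1 Introduction

An operator owns $c$ servers and has no waiting room. Each arriving job offers a reward and must be accepted or turned away at once. Accepting a cheap job may cause a valuable one to be blocked later, so the operator keeps some servers in reserve. The best reservation levels depend on the arrival rates, which must be learned while the system runs.

We measure the cost of learning by the regret against the optimal policy for the true rates. The model describes telephone links, cloud clusters and charging stations, where demand and capacity grow together. In such a system, observations over a time $t$ in general determine the optimal average reward only to within $\sqrt{c/t}$. An analysis that bounds the regret by the uncertainty in this reward therefore stops at $\sqrt{cT}$. We show that almost none of this uncertainty affects the quality of the decisions.

### 1.1 Related work

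Miller (1969) proved that trunk reservation, with one threshold per class, is optimal in the loss system. Feinberg and Yang (2011) extended this to queues with holding costs. Reiman (1991) and Hunt and Laws (1997) studied large systems with known rates. Xie et al. (2025), Balseiro et al. (2023) and Bray (2026) determined how gaps to fluid or offline benchmarks scale with $c$, again with known rates.

The closest work is that of Weber et al. (2024), who adapt UCRL2 (Jaksch et al., 2010) to the $M/M/c/S$ queue. They observe that for $c=S$ their bound does not depend on the size of the system. This holds at a fixed total arrival rate, where a large system has almost nothing to decide. When the arrival rate and its prior bounds are of order $c$, their regret theorem gives $O(\sqrt{mcT\log T}+c\log T)$.

Cohen et al. (2024) and Adler et al. (2022) obtain constant or polylogarithmic regret on fixed single-class instances. For pricing, where demand is seen only at the posted price, Jia et al. (2024) and Chen et al. (2026) obtain $\tilde O(\sqrt T)$ regret. The latter use a first-order sensitivity bound for birth-and-death processes. We know of no earlier worst-case bound whose leading term stays bounded when capacity and load grow together.

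Several of our tools are classical. Certainty equivalence for Markov decision processes goes back to Mandl (1974). Our first episode uses the drift-plus-penalty idea (Neely, 2010). Lemma 3.2 collects estimates of a kind familiar from Stein's method and from intertwining relations (Brown and Xia, 2001; Chafaï and Joulin, 2013). The lower bounds use Le Cam's two-point method.

### 1.2 Contributions

(i) We bound the reward lost by using the policy that is optimal for a wrong demand curve. The first-order term has constant $3$, whatever the number of servers (Theorem 5.3).

(ii) We deduce that certainty equivalence has regret at most $9\sqrt T+O(\sqrt c\log T)$, uniformly in the arrival rates and in $m$. No prior bound on the rates is needed (Theorem 6.1).

(iii) We prove that both terms are necessary (Theorem 6.2).

(iv) We show that the result cannot extend to the whole $M/M/c/S$ model with holding costs (Proposition 6.3).

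Sections 2 and 3 give the model and the background. Section 4 describes the algorithm, Section 5 contains the perturbation analysis, and Section 6 states the regret bounds. The proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Admission Control Problem

We consider an $M/M/c/c$ queue with known service rate $\mu$. Jobs of class $i=1,\dots,m$ arrive as independent Poisson processes of unknown rates $\lambda^{(i)}$ and pay $R^{(i)}\in(0,R_{\max}]$ if admitted. The operator sees every arrival and its reward. We choose units so that $\mu=R_{\max}=1$. In general units, $T$ becomes $\mu T$ and regrets are multiplied by $R_{\max}$.

An *instance* is a nonzero measure $\nu=\sum_i\lambda^{(i)}\delta_{R^{(i)}}$. Its demand curve and surplus function are
$$\Lambda(x)=\nu((x,1]),\qquad f(x)=\int (r-x)^+\,\nu(dr)=\int_x^1\Lambda .$$
The letters $C$ and $\kappa$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only absolute constants.

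### 2.2 Birth-and-Death Process

Let $X_t\in\{0,\dots,c\}$ be the number of busy servers. An algorithm uses the past, and possibly randomization, to choose the set $A_t$ of rewards it would accept at time $t$. This set is empty when the system is full. With $\rho$ the optimal average reward, the expected regret is
$$\mathcal R(T)=T\rho-\mathbb E[\text{reward collected in }[0,T]].\tag{1}$$

A *price vector* $y=(y_0,\dots,y_{c-1})$ defines the policy that accepts reward $r$ in state $s$ exactly when $r>y_s$. We always set $y_c=1$. Under this policy, $X$ has birth rate $\Lambda(y_s)$ and death rate $s$ in state $s$.

## 3 Background

### 3.1 Bellman Equation

Let $y$ be any vector and $V(s)=\sum_{j=s}^{c-1}y_j$. For every algorithm, Dynkin's formula gives
$$\mathbb E[\text{reward in }[0,T]]=V(X_0)-\mathbb EV(X_T)+\mathbb E\int_0^T\Big[\int_{A_t}(r-y_{X_t})\,\nu(dr)+X_t\,y_{X_t-1}\Big]dt.\tag{2}$$
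Taking $y$ constant shows that $\rho\le\rho_{\rm fl}:=\min_{x\in[0,1]}(f(x)+cx)$.

The Bellman equation for $\rho$ and the relative bias $d$ is
$$\rho=f(d_s)+s\,d_{s-1}\quad(0\le s\le c),\qquad d_c=1.\tag{3}$$

**Lemma 3.1** (cf. Miller, 1969). *Equation (3) has a unique solution, and $0<d_0<\dots<d_c=1$.*

Let $h(s)=\sum_{j=s}^{c-1}d_j$ be the bias. Let $\Gamma(s,A)=f(d_s)-\int_A(r-d_s)\,\nu(dr)$. This is the sum of $\lambda^{(i)}|R^{(i)}-d_s|$ over the classes on which $A$ disagrees with the price $d_s$. By (2),
$$\mathcal R(T)=\mathbb E\int_0^T\Gamma(X_t,A_t)\,dt+\mathbb Eh(X_T)-h(X_0).\tag{4}$$
In particular, $d$ is an optimal price vector.

### 3.2 Poisson Equation

A *monotone chain* has death rates $s$ and birth rates $a_0\ge\dots\ge a_{c-1}>a_c=0$. Let $q$ be its stationary law, and put
$$F_s=\sum_{j\le s}q_j,\qquad \bar F_s=1-F_s,\qquad \tau_s=\frac{F_s}{q_sa_s}=\frac{F_s}{(s+1)q_{s+1}}\quad(s<c).$$
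For a function $\varphi$ of the state, write $q(\varphi)$ for its mean and $\nabla\varphi_s=\varphi_s-\varphi_{s+1}$. The Poisson equation
$$\varphi_s-q(\varphi)=a_se_s-se_{s-1}\qquad(0\le s\le c)\tag{5}$$
is solved by multiplying by $q_s$ and summing. Its unique solution is $e=G\nabla\varphi$, where
$$G(s,j)=\frac{F_{s\wedge j}\,\bar F_{s\vee j}}{q_sa_s}\qquad(0\le s,j<c).$$
We set $e_c=0$. Taking differences in (5) gives
$$\nabla\varphi_s=a_se_s-a_{s+1}e_{s+1}+e_s+s(e_s-e_{s-1}).\tag{6}$$
If a second monotone chain has birth rates $a'$ and law $q'$, averaging (5) under $q'$ gives
$$q'(\varphi)-q(\varphi)=\sum_{s<c}q'_s(a_s-a'_s)e_s.\tag{7}$$

**Lemma 3.2.** *For every monotone chain:*

*(i) $\tau_s$ is nondecreasing, and $F_s\ge\frac12\exp\big(-\frac{2}{(s+1)\tau_s^2}\big)$;*

*(ii) $0\le G(s,j)\le\tau_j\bar F_j\le\sqrt{2/(j+1)}$ and $\sum_jG(s,j)\le1$;*

*(iii) the spectral gap is at least $1$.*

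## 4 Certainty Equivalence for Admission Control

Our algorithm, CE-AC, estimates the demand curve, computes the optimal prices for the estimate, and keeps them until the elapsed time has doubled.

### 4.1 Step 1: Demand Estimate

Let $N_t(x)$ be the number of arrivals before time $t$ with reward above $x$. We add one fictitious job of reward $1$ and set
$$\hat\Lambda_t(x)=\frac{N_t(x)+1}{t},\qquad 0\le x<1.\tag{8}$$
We compare an assumed curve $\Lambda_0$ with a true curve $\Lambda_1$ through two quantities:
$$H^2=\int_0^1\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\,dx,\qquad \varepsilon=\sup_{0\le x<1}\frac{|\Lambda_1(x)-\Lambda_0(x)|}{\Lambda_1(x)+c}.\tag{9}$$

**Proposition 4.1.** *For $t\ge1$, $\Lambda_0=\hat\Lambda_t$ and $\Lambda_1=\Lambda$, we have $\mathbb EH^2\le1/t$ and $\mathbb E\varepsilon^2\le34/(ct)$.*

### 4.2 Step 2: Prices

From time $1$ on, the prices solve (3) for the estimate. They can be computed by policy iteration or linear programming. Before time $1$ we use
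$$y^\circ_s=\Big(1-\frac{c-s}{\sqrt c}\Big)^+,$$
which requires no knowledge of the demand.

**Proposition 4.2.** *For every instance and initial state, the prices $y^\circ$ collect an expected reward of at least $u(\rho_{\rm fl}-2\sqrt c)-\sqrt c$ in time $u$.*

> **Algorithm 1: CE-AC**
>
> Use the prices $y^\circ$ during $[0,1)$. Then, at each time $t=1,2,4,\dots$:
> 1. Compute $\hat\Lambda_t$ by (8).
> 2. Solve (3) for $\hat\Lambda_t$, and use the resulting prices during $[t,2t)$.

## 5 Perturbing the Bias

The optimal reward is only piecewise smooth in the arrival rates. Its derivative jumps whenever a reservation level moves. To control the sum of these jumps, we replace the optimally controlled chain by a nearby chain that depends continuously on the instance.

Fix an instance and put $\Delta_s=d_{s+1}-d_s$. The *optimal chain* has birth rates $a_s=\Lambda(d_s)$ and law $\pi$. The *secant chain* has birth rates
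$$b_s=\frac{f(d_s)-f(d_{s+1})}{\Delta_s}\in[a_{s+1},a_s]\qquad(s<c),$$
law $\beta$ and generator $Z$. Taking differences in (3) gives
$$b_s\Delta_s=s\Delta_{s-1}+d_s,\quad\text{that is,}\quad (Zd)_s=d_s\qquad(s<c).\tag{10}$$
In particular $b_s>0$, and both chains are monotone. Multiplying (10) by $\beta_s$ and summing, we get
$$D_s:=\sum_{j\le s}\beta_jd_j=\beta_sb_s\Delta_s\qquad(s<c).\tag{11}$$
Let $p=D_c=\beta(d)\le1$ be the mean price.

**Lemma 5.1.** *For every instance, with $F$ the distribution function of $\beta$:*

*(i) $\Delta_s\le1/(c-s)$;*

*(ii) $\beta(h)\le4\sqrt c$;*

*(iii) there is a function $g\ge0$ such that $g_s\ge pF_s/D_s$ and $(Zg)_s\le g_s$ for $s<c$, and $\sum_{s<c}\beta_sD_sg_s^2\le C$.*

Now take two instances $\nu_0$ and $\nu_1$, where $\nu_0$ has an atom at $1$. Let $\rho_0,\rho_1$ be their optimal rewards, let $\eta=f_1-f_0$, and define $H$ and $\varepsilon$ by (9).

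**Proposition 5.2.** *Let $d$ and $\pi$ belong to $\nu_0$, and let $\varphi_s=\eta(d_s)$. If $\varepsilon\le1/2$, then*
$$|\rho_1-\rho_0-\pi(\varphi)|\le3H+Cc\,\varepsilon H.$$

The linear term $\pi(\varphi)$ can be of order $\sqrt c\,H$. However, the prices designed for $\nu_0$ also collect this term when they are used on $\nu_1$. It therefore cancels from their regret.

**Theorem 5.3.** *Use the optimal prices of $\nu_0$ on the instance $\nu_1$. From every initial state and for every duration $u$,*
$$\mathcal R(u)\le u\Big(3H+C\sqrt c\,(H^2+c\varepsilon^2)\Big)+C\sqrt c\,(1+c\varepsilon^2).$$

**Remark.** By Proposition 4.1, prices computed from $t\ge1$ time units of data lose at most $3/\sqrt t+C\sqrt c/t$ in expected average reward. The average reward itself may be of order $c$.

## 6 Regret Analysis

**Theorem 6.1.** *For every $c\ge1$, instance, initial state and $T\ge1$, CE-AC satisfies*
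$$\mathcal R(T)\le9\sqrt T+C\sqrt c\,\log(2T).$$

The lower bounds hold even for algorithms that are told $T$ and the list of rewards.

**Theorem 6.2.** *For every $c\ge1$, $T\ge4$ and algorithm, there is an instance of total arrival rate at most $6c$ on which, starting from the full state,*
$$\mathcal R(T)\ge\kappa\big(\sqrt T+\sqrt c\,\log T\big).$$

The minimax regret over instances and initial states is thus $\Theta(\sqrt T+\sqrt c\log T)$. The first term comes from deciding whether a rare, valuable class deserves one reserved server. The second comes from critical load with many classes, where about $\sqrt c$ prices must be tuned.

We finally return to the $M/M/c/S$ model of Weber et al. (2024), in which an admitted job may wait and incurs a cost that depends on its waiting time.

**Proposition 6.3.** *Let $c$ exceed an absolute constant, and let $S=c+\lceil\sqrt c\rceil$. There is a single-class model with reward $1$, and a fixed penalty in $(0,1)$ for each job that waits, with the following property. For every $T\ge4$ and every algorithm, some arrival rate gives $\mathcal R(T)\ge\kappa\sqrt{cT}$ from the full state.*

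## 7 Conclusion and Future Work

We have determined the minimax regret of admission control in a loss system, jointly in the horizon and the number of servers. The size of the system enters only through the logarithmic term.

Proposition 6.3 uses a holding cost that jumps at zero. It would be interesting to know whether linear holding costs preserve a leading term independent of $c$. Our lower bound $\sqrt c\log T$ uses a number of classes that grows with $T$, and we do not know whether two classes suffice.

## References

- Adler, S., Moharrami, M., Subramanian, V. (2022). Learning to admit optimally in an $M/M/k/k+N$ queueing system with unknown service rate. arXiv:2202.02419.
- Balseiro, S., Ma, W., Zhang, W. (2023). Dynamic pricing for reusable resources: the power of two prices. arXiv:2308.13822.
- Bray, R. (2026). The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.
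- Brown, T., Xia, A. (2001). Stein's method and birth-death processes. *Annals of Probability*.
- Chafaï, D., Joulin, A. (2013). Intertwining and commutation relations for birth-death processes. *Bernoulli*.
- Chen, X., Hong, G., Liu, Y. (2026). Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534.
- Cohen, A., Subramanian, V., Zhang, Y. (2024). Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems*.
- Feinberg, E., Yang, F. (2011). Optimality of trunk reservation for an $M/M/k/N$ queue with several customer types and holding costs. *Probability in the Engineering and Informational Sciences*.
- Hunt, P., Laws, C. (1997). Optimization via trunk reservation in single resource loss systems under heavy traffic. *Annals of Applied Probability*.
- Jaksch, T., Ortner, R., Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
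- Jia, H., Shi, C., Shen, S. (2024). Online learning and pricing for service systems with reusable resources. *Operations Research*.
- Mandl, P. (1974). Estimation and control in Markov chains. *Advances in Applied Probability*.
- Miller, B. (1969). A queueing reward system with several customer classes. *Management Science*.
- Neely, M. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.
- Reiman, M. (1991). Optimal trunk reservation for a critically loaded link. *ITC 13*.
- Weber, L., Bušić, A., Zhu, J. (2024). Reinforcement learning and regret bounds for admission control. *ICML*. arXiv:2406.04766.
- Xie, X., Gurvich, I., Küçükyavuz, S. (2025). Dynamic allocation of reusable resources: logarithmic regret in overloaded networks. *Operations Research*.

## A Bellman and Poisson Equations

**Proof of Lemma 3.1.** Given $\rho$, the equations for $s=c,\dots,1$ determine $d_{c-1},\dots,d_0$ as continuous increasing functions of $\rho$. So $\rho-f(d_0)$ increases with slope at least $1$ and has exactly one zero.

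For this solution, $f(d_s)-f(d_{s+1})=d_s+s(d_s-d_{s-1})$. The function $f$ is strictly decreasing where it is positive, and $f(0)>0$. If $d_0\le0$, induction gives $d_{s+1}\le d_s\le0$ for all $s$, which contradicts $d_c=1$. Hence $d_0>0$, and induction gives $d_{s+1}>d_s$. ∎

**Proof of Lemma 3.2.** *(i)* We have
$$\tau_s=\sum_{l=0}^s\frac{s(s-1)\cdots(s-l+1)}{a_sa_{s-1}\cdots a_{s-l}},$$
and each term is nondecreasing in $s$. Thus $a_s\tau_s=1+s\tau_{s-1}\le1+s\tau_s$, so $a_j\le s+1/\tau_s$ for $j\ge s$. Detailed balance gives $\sum_{j>s}q_j(j-a_j)=q_sa_s=F_s/\tau_s$. Therefore
$$\sum_{j\ge s}\bar F_j=\sum_{j>s}q_j(j-s)\le\frac{F_s+\bar F_s}{\tau_s}=\frac1{\tau_s}.$$
By Markov's inequality, the states up to $s+\lfloor2/\tau_s\rfloor$ have mass at least $1/2$. For $j\ge s$,
$$\frac{F_{j+1}}{F_j}=1+\frac1{(j+1)\tau_j}\le\exp\frac1{(s+1)\tau_s}.$$
The bound on $F_s$ follows.

*(ii)* For $j\ge s$ we have $q_{j+1}\le1/((s+1)\tau_s)$. Hence $\sum_{j\ge s}\bar F_j\ge\bar F_s^2(s+1)\tau_s/2$. With the upper bound on this sum, we get $\tau_s\bar F_s\le\sqrt{2/(s+1)}$.

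For $s\le j$, $G(s,j)=\tau_s\bar F_j\le G(j,j)$. For $s\ge j$, we have $G(s,j)\le G(j,j)$ because
$$\frac{\bar F_s}{q_sa_s}=\sum_{l=0}^{c-1-s}\frac{a_{s+1}\cdots a_{s+l}}{(s+1)\cdots(s+l+1)}$$
is nonincreasing in $s$. Finally, let $e=G\mathbf 1\ge0$. At a maximizer $s$ of $e$, equation (6) gives $1\ge e_s$.

*(iii)* Let $\varphi$ be an eigenfunction with eigenvalue $-\gamma<0$. Then $q(\varphi)=0$ and $\gamma\varphi_s=a_s\nabla\varphi_s-s\nabla\varphi_{s-1}$. Hence $\nabla\varphi=\gamma G\nabla\varphi$, and (ii) forces $\gamma\ge1$. ∎

## B Demand Estimate and First Episode

**Proof of Proposition 4.1.** If $N$ is Poisson with mean $v$, then
$$\mathbb E\,\frac{(N+1-v)^2}{N+1}=1-ve^{-v}\le1.$$
Taking $v=t\Lambda(x)$ and integrating over $x$ gives $\mathbb EH^2\le1/t$.

The process $N_t(\cdot)$ has the law of $\Pi(t\Lambda(\cdot))$, where $\Pi$ is a unit Poisson process. So $\varepsilon\le M+1/(ct)$, with $M=\sup_{v\ge0}|\Pi(v)-v|/(v+ct)$. Doob's inequality on the blocks $2^kct\le v+ct<2^{k+1}ct$ gives
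$$\mathbb EM^2\le\sum_{k\ge0}\frac{4\cdot2^{k+1}ct}{(2^kct)^2}=\frac{16}{ct}.$$
As $ct\ge1$, we get $\mathbb E\varepsilon^2\le34/(ct)$. ∎

**Proof of Proposition 4.2.** We have $y^\circ_s-y^\circ_{s-1}\le1/\sqrt c$ and $(c-s)y^\circ_s\le\sqrt c$. Therefore
$$f(y_s^\circ)+sy^\circ_{s-1}\ge f(y_s^\circ)+cy^\circ_s-2\sqrt c\ge\rho_{\rm fl}-2\sqrt c\qquad(0\le s\le c).$$
Apply (2), in which $0\le V\le\sqrt c$. ∎

## C The Secant Chain

**Proof of Lemma 5.1.** Here $F$ and $\tau$ belong to the secant chain. Put $\bar d_s=D_s/F_s\le d_s$. This sequence increases, and (11) reads $\Delta_s=\tau_s\bar d_s$.

*Part (i).* Both factors of $\Delta_s$ are nondecreasing, and $\sum_s\Delta_s\le1$.

*A lower bound on $D_s$.* Let $P_t=e^{tZ}$. By (10) and $(Zd)_c<0$, we have $P_td\le e^td$. Also $\operatorname{Var}_\beta(d)\le p$. Lemma 3.2(iii) and the Cauchy–Schwarz inequality give
$$D_s\ge e^{-t}\beta(\mathbf 1_{[0,s]}P_td)\ge e^{-t}\big(pF_s-e^{-t}\sqrt{pF_s}\big).$$
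With $e^{-t}=\frac12\sqrt{pF_s}$, this becomes
$$D_s\ge\tfrac14(pF_s)^{3/2}\qquad(0\le s\le c).\tag{12}$$

*A reference state.* Let $n$ be the first $s<c$ with $(s+1)\tau_s^2\ge1/2$, and let $n=c$ if there is none. Lemma 3.2(i) gives $F_n\ge e^{-4}/2$. By (12), $d_n\ge\bar d_n\ge p^{3/2}/42$. For $s\le n$,
$$F_sd_s-D_s=\sum_{j<s}F_j\Delta_j=\sum_{j<s}(j+1)\tau_j^2\,\beta_{j+1}\bar d_j\le\tfrac12D_s.$$
Since $\bar d$ increases, it follows that
$$\min(d_s,d_n)\le\tfrac32\,\bar d_s\qquad(0\le s\le c).\tag{13}$$

*Part (ii).* We have $\beta(h)=\sum_{s<c}F_sd_s$. For $s<n$, $F_s=(s+1)\tau_s\beta_{s+1}\le\sqrt c\,\beta_{s+1}$, so these terms contribute at most $\sqrt c$.

Suppose $n<c$ and put $\vartheta_s=\Delta_s/d_s$. By (10), $b_s\vartheta_s=1+s\vartheta_{s-1}/(1+\vartheta_{s-1})$, so $\vartheta$ is nondecreasing by induction. By (13), $\vartheta_n\ge\frac23\tau_n\ge1/(3\sqrt c)$. Hence
$$\sum_{n\le s<c}d_s\le3\sqrt c\sum_s\Delta_s\le3\sqrt c.$$

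*Part (iii).* Put
$$x_s=\min(d_s/d_n,1),\qquad v=x+\frac1x,\qquad g=\frac{3p}{2d_n}\,v.$$
By (13), $g_s\ge p/\bar d_s=pF_s/D_s$. We check that $(Zv)_s\le v_s$ for $s<c$.

- If $s>n$, then $(Zv)_s=0$.
- If $s=n$, then $(Zv)_n=n\Delta_{n-1}^2/(d_{n-1}d_n)\le n\tau_{n-1}^2<1/2$, with value $0$ when $n=0$.
- If $s<n$, then $(Zx)_s=x_s$. Using $b_s\Delta_s\ge s\Delta_{s-1}$ and $\Delta_j\le\tau_jd_j$, we also have, for $s\ge1$,
$$d_s\,\Big(Z\frac1d\Big)_s\le s\Delta_{s-1}\Big(\frac1{d_{s-1}}-\frac1{d_{s+1}}\Big)\le s\tau_{s-1}(\tau_{s-1}+\tau_s)\le1.$$
For $s=0$ the left side is negative. Thus $(Z(1/x))_s\le1/x_s$.

Finally, $g_s^2\le9p^2(d_n^{-2}+d_s^{-2})$, and $D_s/d_s^2\le F_s^2/D_s\le4p^{-3/2}$ by (12). Therefore
$$\sum_{s<c}\beta_sD_sg_s^2\le\frac{9p^3}{d_n^2}+36\sqrt p\le C.\qquad∎$$

## D Perturbation Analysis

### D.1 Derivatives

Let $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ join any two instances, and put $\xi=\Lambda_1-\Lambda_0$. The solution $(\rho,d)$ of (3) is bounded and unique, hence continuous in $\theta$.

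For fixed acceptance sets $(A_s)$, the equations $\rho=\int_{A_s}(r-d_s)\,d\nu_\theta+sd_{s-1}$ have a unique solution, which is rational in $\theta$. The condition that each $A_s$ consists of the classes with $r>d_s$ is then a finite system of rational inequalities in $\theta$. So, after removing finitely many points, $[0,1]$ splits into intervals on which the optimal acceptance sets are constant.

On such an interval, put $\varphi_s=\eta(d_s)$. Differentiating gives $\dot\rho=\varphi_s-a_s\dot d_s+s\dot d_{s-1}$. This is (5) for the optimal chain, so
$$\dot\rho=\pi(\varphi),\qquad \dot d=e:=G^\pi z,\qquad\text{where } z_s=\nabla\varphi_s=\int_{d_s}^{d_{s+1}}\xi.\tag{14}$$

### D.2 Proofs

**Proof of Proposition 5.2.** Fix $\theta<1$. Unless marked otherwise, all objects belong to $\nu_\theta$, and $z$ and $e$ are defined as in (14).

*Bounding $z$.* We have $\Lambda_\theta\ge(1-\theta)\Lambda_0$. Since $\varepsilon\le1/2$, we also have $|\xi|\le2\varepsilon(\Lambda_\theta+c)$. Put $H_\theta=H/\sqrt{1-\theta}$ and $W_s=sd_{s-1}+cd_s\in[0,2cd_s]$. The Cauchy–Schwarz inequality and (10) give
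$$\sum_{s<c}\frac{z_s^2}{b_s\Delta_s}\le H_\theta^2,\qquad |z_s|\le2\varepsilon(b_s+c)\Delta_s=2\varepsilon(W_{s+1}-W_s).\tag{15}$$

*A weighted inequality.* Let $\bar e=G^\pi|z|\ge|e|$, with $\bar e_c=0$. For $s<c$ define
$$U_s=(a_s-b_s)\bar e_s+(b_s-a_{s+1})\bar e_{s+1}\ge0.$$
By (6), $U_s=|z_s|-\bar e_s+(Z\bar e)_s$. Let $w\ge0$ be any function of the state. Since $(Z\bar e)_c\ge0$ and $Z$ is self-adjoint in $L^2(\beta)$,
$$\sum_{s<c}\beta_sw_s(Z\bar e)_s\le\sum_{s<c}\beta_s\bar e_s(Zw)_s.$$
Together with (11) and (15), this gives
$$\sum_{s<c}\beta_s\big[w_sU_s+(w-Zw)_s\bar e_s\big]\le\sum_{s<c}\beta_sw_s|z_s|\le H_\theta\Big(\sum_{s<c}\beta_sD_sw_s^2\Big)^{1/2}.\tag{16}$$
We use three weights. The first is $w=1$. The second is $w_s=3c-s$, for which $(w-Zw)_s\ge c+b_s$. The third is the function $g$ of Lemma 5.1. They give, respectively,
$$\sum_{s<c}\beta_sU_s\le H_\theta,\qquad \sum_{s<c}\beta_s(a_s+c)\bar e_s\le3cH_\theta,\qquad\sum_{s<c}\beta_sg_s(U_s+|z_s|)\le CH_\theta.\tag{17}$$

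*Smoothing the derivative.* Let $\Psi(\theta)=\beta(\varphi)$. This function is continuous and piecewise smooth. By (7) and (17),
$$|\Psi(\theta)-\pi(\varphi)|=\Big|\sum_{s<c}\beta_s(a_s-b_s)e_s\Big|\le H_\theta.\tag{18}$$
Where $\Psi$ is smooth, (7) and (14) give
$$\dot\Psi=-\underbrace{\sum_{s<c}\beta_s\,\xi(d_s)\,e_s}_{(A)}-\underbrace{\sum_{s<c}\beta_s\,\dot b_s\,(G^\beta z)_s}_{(B)}.$$

*Bounding $(A)$.* Since $|\xi(d_s)|\le2\varepsilon(a_s+c)$, (17) gives $|(A)|\le6c\varepsilon H_\theta$.

*Bounding $(B)$.* Differentiating $b_s\Delta_s=f(d_s)-f(d_{s+1})$ gives
$$\dot b_s\Delta_s=z_s-(a_s-b_s)e_s-(b_s-a_{s+1})e_{s+1}.$$
Hence $|\dot b_s|\Delta_s\le|z_s|+U_s$. Let $F$ be the distribution function of $\beta$. Using $F_{s\wedge j}\bar F_{s\vee j}\le F_s\bar F_j$, (11) and (15), we get
$$\frac{|(G^\beta z)_s|}{\Delta_s}\le\frac{F_s}{D_s}\sum_j\bar F_j|z_j|\le\frac{F_s}{D_s}\,2\varepsilon\,\beta(W)\le4c\varepsilon\,\frac{pF_s}{D_s}\le4c\varepsilon g_s.$$
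By (17), $|(B)|\le Cc\varepsilon H_\theta$.

*Conclusion.* We have $\int_0^1H_\theta\,d\theta=2H$, so $|\Psi(\theta)-\Psi(0)|\le Cc\varepsilon H$. Integrating (14) and using (18) gives
$$|\rho_1-\rho_0-\Psi(0)|\le2H+Cc\varepsilon H.$$
One more use of (18), at $\theta=0$, completes the proof. ∎

**Proof of Theorem 5.3.** If $\varepsilon\ge1/2$, then $\mathcal R(u)\le uc\le4uc\varepsilon^2$. So assume $\varepsilon<1/2$. Both sides of the claim are continuous when a vanishing atom at $1$ is added to $\nu_1$, so we may assume that $\nu_1$ has such an atom.

Let $d,h,a,\pi,\beta,\varphi,z,e,W$ be the objects at $\theta=0$. The actual system is the monotone chain with birth rates $a'_s=\Lambda_1(d_s)$, whose objects we mark with primes. Its reward rate is nonincreasing in $s$ and equals
$$f_1(d_s)+a'_sd_s=\rho_0+\varphi_s+a'_sd_s-sd_{s-1}.$$
Its average reward is therefore $\rho'=\rho_0+\pi'(\varphi)$. Its relative bias is $d+G'z$, which is nonnegative because $G'\ge0$ and the reward rate is nonincreasing. Since $\pi'(a')\le c$,
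$$\sum_{s<c}\pi'_s|a'_s-a_s|\le2c\varepsilon.\tag{19}$$

*The average reward.* By (15), $\sum_j|z_j|\le4c\varepsilon$. For $j\le c/2$, equations (10), (15) and Lemma 5.1(i) give $|z_j|\le8\varepsilon$. For $j>c/2$, Lemma 3.2(ii) gives $G^\pi(s,j)\le2/\sqrt c$. The rows of $G^\pi$ sum to at most $1$, so
$$|e_s|\le8\varepsilon+8\varepsilon\sqrt c\le16\varepsilon\sqrt c.$$
By (7) and (19), $|\pi'(\varphi)-\pi(\varphi)|\le32c^{3/2}\varepsilon^2$. Proposition 5.2 and $2c\varepsilon H\le\sqrt c\,(H^2+c\varepsilon^2)$ then give
$$\rho_1-\rho'\le3H+C\sqrt c\,(H^2+c\varepsilon^2).\tag{20}$$

*The transient.* Let $h'(s)=\sum_{j=s}^{c-1}(d+G'z)_j$, a nonincreasing function. Birth-and-death processes are stochastically monotone. So the expected reward is smallest from state $c$, and from that state $X_u$ stochastically dominates $\pi'$. By (2), the expected reward from any state is at least $u\rho'-\pi'(h')$, where
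$$\pi'(h')=\pi'(h)+\sum_{s<c}F'_s(G'z)_s.$$

Since $\nabla h=d$, we have $0\le G^\pi\nabla h\le1$. Applying (7) twice, with (19) and $b\le a$, gives
$$\pi'(h)\le\pi(h)+2c\varepsilon\le\beta(h)+2c\varepsilon\le4\sqrt c+2c\varepsilon.$$
In the remaining sum, the coefficient of $z_j$ is
$$\bar F'_j\sum_{s\le j}\tau'_sF'_s+F'_j\sum_{j<s<c}\tau'_s\bar F'_s.$$
By Lemma 3.2, the first part is at most $\tau'_j\bar F'_j\sum_{s\le j}F'_s=F'_j\sum_{s\le j}G'(j,s)\le1$. The second part is at most $3F'_j(c-j)/\sqrt c$. Summation by parts gives
$$\sum_{j<c}F'_j(c-j)(W_{j+1}-W_j)\le\sum_s\pi'_s\sum_{j=s+1}^cW_j\le2c\,(\pi'(h)+1).$$
With (15), we obtain
$$\pi'(h')\le\pi'(h)+4c\varepsilon+12\varepsilon\sqrt c\,(\pi'(h)+1)\le C\sqrt c\,(1+c\varepsilon^2).$$
Together with (20), this proves the theorem. ∎

## E Regret Analysis

### E.1 Upper Bound

**Proof of Theorem 6.1.** By Proposition 4.2, the first episode costs at most $3\sqrt c$. Consider an episode that starts at time $t$ and lasts $u\le t$. Condition on the past and apply Theorem 5.3, then take expectations with Proposition 4.1. The episode costs at most $3u/\sqrt t+C\sqrt c$.

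There are at most $1+\log_2T$ such episodes. The terms $3u/\sqrt t$ sum to at most $3\int_1^T\sqrt{2/v}\,dv\le9\sqrt T$. ∎

### E.2 Lemmas for the Lower Bounds

From now on the system starts full. In the loss system, (4) gives
$$\mathcal R(T)\ge\mathcal G(T):=\mathbb E\int_0^T\Gamma(X_t,A_t)\,dt.$$

Consider two instances that differ only in the rate of the class of reward $1$, with rates $\lambda_-<\lambda_+$. The Kullback–Leibler divergence between their arrival processes on $[0,t]$ is at most $t(\lambda_+-\lambda_-)^2/\lambda_-$. By Pinsker's inequality, these processes, and hence the histories, are at total variation distance at most
$$\mathrm{TV}_t:=(\lambda_+-\lambda_-)\sqrt{t/(2\lambda_-)}.$$

**Lemma E.1.** *Suppose that $\Gamma^-(s,A)+\Gamma^+(s,A)\ge\gamma$ for every $A$ and every $s$ in a set $B$. Then*
$$\mathbb E^-\Gamma^-(X_t,A_t)+\mathbb E^+\Gamma^+(X_t,A_t)\ge\gamma\big(\mathbb P^-(X_t\in B)-\mathrm{TV}_t\big).$$

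*Proof.* Integrate $\Gamma^-+\Gamma^+$ against the minimum of the two laws of $(X_t,A_t)$. ∎

Let $\mathcal W=\{s:c-100\sqrt c\le s\le c-\sqrt c\}$ and $J=[c-10\sqrt c,\,c-9\sqrt c]$.

**Lemma E.2.** *Let $c$ exceed an absolute constant $c_0$, and suppose that $c-10\sqrt c\le\Lambda\le c$ on $[0,1)$. Then the derivatives (14) with respect to the rate of the class of reward $1$ satisfy $\dot\rho\gtrsim1$, and $\dot d_s\gtrsim1/\sqrt c$ for $s\in\mathcal W$.*

*Proof.* All birth rates of the optimal and secant chains in states $s<c$ lie in $[c-10\sqrt c,c]$. So for $q\in\{\pi,\beta\}$,
$$\Big(1-\frac lc\Big)^l\le\frac{q_{c-l}}{q_c}\le\exp\Big(\frac{20\,l}{\sqrt c}-\frac{l(l-1)}{2c}\Big).$$
Summing over $l$ gives $q_c\asymp1/\sqrt c$. Hence $q_s\asymp1/\sqrt c$ and $\tau_s\lesssim1/\sqrt c$ for $c-101\sqrt c\le s<c$.

For the secant chain, $d_{s+1}\le(1+\tau_s)d_s$. As $d_c=1$, we get $d_s\gtrsim1$ on the same range. On $\mathcal W$ we therefore have $F_s,\bar F_s\gtrsim1$ for both chains, and $D_s\gtrsim1$. Consequently $\Delta_j\gtrsim1/\sqrt c$ and $G^\pi(s,j)\gtrsim1/\sqrt c$ for $s,j\in\mathcal W$.

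With $\xi=1$, (14) reads $\dot\rho=\sum_jF^\pi_j\Delta_j$ and $\dot d=G^\pi\Delta$. Keeping only the terms $j\in\mathcal W$ proves both claims. ∎

### E.3 Proofs of the Lower Bounds

**Proof of Theorem 6.2.** It suffices to obtain each of the two terms separately.

*The term $\sqrt T$: the instance.* Class 1 has reward $1$ and rate $\lambda$. Class 2 has rate $4c$ and a reward $r$ that we now choose.

For $\lambda=1$, consider the policy that accepts everything. Let $\alpha$ be the stationary probability that a server is free, and $I$ the mean number of free servers. Since $q_{s-1}/q_s\le1/4$, we have $\alpha\le I\le1/3$. Flow balance gives $(4c+1)\alpha=c-I$, so $\alpha\ge2/15$. Set
$$r=\frac{\alpha}{\alpha+I}\in\Big[\frac27,\frac12\Big].$$
The policy then earns $\alpha(1+4cr)=cr$. Its relative bias $(1+4cr)q_c\tau_s$ is nondecreasing and equals $r$ at $s=c-1$. So it solves (3), and $d_{c-1}=r$ when $\lambda=1$.

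For $|\lambda-1|\le1/4$, (14) gives $\dot\rho=\pi(1-d)\in[0,1]$, so $d_{c-1}=\rho/c\le3/4$. As $a_{c-1}\le6c$, we have $\pi_c\le6/7$. Hence $\dot\rho\ge1/28$.

Take $\lambda_\pm=1\pm\delta$ with $\delta=1/(96\sqrt T)$. Then $\pm(d^\pm_{c-1}-r)\ge\delta/(28c)$. Either decision about class 2 in state $c-1$ gives $\Gamma^-+\Gamma^+\ge\delta/7$. Also $\mathrm{TV}_T\le1/48$.

*The term $\sqrt T$: time spent in state $c-1$.* Work under $\lambda_-$, and let $T_s$ be the expected time spent in state $s$. We may assume $\mathcal G^-(T)\le T/24$, since otherwise we are done.

For $s\le c-2$, (10) and $b_s\le5c$ give $d_s(1+\frac1{5c})\le d_{s+1}\le r$. So $r-d_s\ge r/(6c)$, and refusing class 2 in such a state gives $\Gamma^-\ge1/6$. The expected time spent doing so is at most $T/4$.

From a full start, admissions never outnumber departures, whose expected number is at most $cT$. So class 2 belongs to $A_t$ for an expected time of at most $T/4$. Hence $T_{c-1}+T_c\ge T/2$.

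Counting transitions between $c-1$ and $c$ gives $cT_c\le1+5cT_{c-1}$. As $T\ge4$, it follows that $T_{c-1}\ge T/24$. Lemma E.1 now gives
$$\mathcal G^-(T)+\mathcal G^+(T)\ge\frac\delta7\cdot\frac T{48}\gtrsim\sqrt T.$$

*The term $\sqrt c\log T$: the instance.* For $c\le c_0$ this term is $O(\sqrt T)$, so let $c>c_0$. One class has reward $1$ and rate $\lambda\in J$. For $1\le i<M$, a class has reward $i/M$ and rate $\sqrt c/M$, where $M=\lceil C\sqrt T\rceil$ with $C$ large. The total rate is at most $c-8\sqrt c$, and Lemma E.2 applies. We may assume $\mathcal G(T)\le\sqrt{cT}$ for every $\lambda\in J$, since otherwise we are done.

*The term $\sqrt c\log T$: time spent in $\mathcal W$.* The expected reward up to time $t$ is at most the expected number of admissions, which is $\mathbb E\int_0^tX_v\,dv-\mathbb E(c-X_t)$. By (4) and $h(s)\le c-s$, it is at least $\rho t-\mathcal G(t)-\mathbb E(c-X_t)$. Proposition 4.2 and $\rho_{\rm fl}\ge\lambda$ give $\rho\ge c-12\sqrt c$. So for $\sqrt T\le t\le T/2$,
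$$\mathbb E\int_0^{2t}(c-X_v)\,dv\le24t\sqrt c+\sqrt{cT}\le25t\sqrt c.$$
The expected time spent below $\mathcal W$ during $[t,2t]$ is therefore at most $t/4$.

Next, $X_v$ is dominated by an infinite-server queue that starts with $c$ jobs and admits everything. For $v\ge1$, that queue has mean at most $c-5\sqrt c$ and variance at most $c$. By Chebyshev's inequality, $\mathbb P(X_v>c-\sqrt c)\le1/16$. The expected time in $\mathcal W$ during $[t,2t]$ is thus at least $t/2$.

*The term $\sqrt c\log T$: summing over time scales.* Take $\lambda_-$ and $\lambda_+=\lambda_-+\frac18\sqrt{c/t}$ in $J$, so that $\mathrm{TV}_{2t}\le1/4$. By Lemma E.2, $d^+_s-d^-_s\ge\omega:=\kappa/\sqrt t$ on $\mathcal W$.

By the choice of $M$, the middle third of $[d_s^-,d^-_s+\omega]$ contains at least $\omega M/6$ of the rewards. Any decision about one of them is wrong in one of the two instances, with a margin of at least $\omega/3$. Hence $\Gamma^-+\Gamma^+\ge\sqrt c\,\omega^2/18$ on $\mathcal W$. By Lemma E.1, the increments of $\mathcal G^-$ and $\mathcal G^+$ over $[t,2t]$ sum to at least $\kappa^2\sqrt c/72$.

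The admissible values of $\lambda_-$ cover at least half of $J$. So the average of $\mathcal G(2t)-\mathcal G(t)$ over $\lambda\in J$ is $\gtrsim\sqrt c$. There are $\lfloor\log_2\sqrt T\rfloor\gtrsim\log T$ disjoint blocks of this form, with $t=2^k\sqrt T$. Summing over them shows that $\mathcal G(T)\gtrsim\sqrt c\log T$ for some $\lambda\in J$. ∎

**Proof of Proposition 6.3.** Let $\rho_E(\lambda)$ and $d$ solve (3) for the loss system with a single class of reward $1$ and rate $\lambda\in J$. Let $\lambda_0$ be the midpoint of $J$. Choose the penalty so that a job that waits has net reward $r=\rho_E(\lambda_0)/c$. Under the policy that accepts everything, the stationary probability that a job is waiting is at least an absolute constant $w>0$. This follows from the estimate of $q_c$ in Lemma E.2 and $q_{c+l}=q_c(\lambda/c)^l$.

We use the analogue of (2) with death rates $\min(s,c)$. Take $y_s=d_s$ for $s<c$ and $y_s=\rho_E/c$ for $c\le s<S$. The integrand is at most
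$$\rho_E+\lambda\,(r-\rho_E/c)\,\mathbf 1\{s\ge c\text{ and the action is to accept}\},$$
with equality for the policy that accepts everything. Let $N$ be the number of jobs admitted to the waiting room by time $T$. From the full state, every algorithm earns at most $\rho_ET+(r-\rho_E/c)\,\mathbb EN$.

Take $\lambda_\pm=\lambda_0\pm\delta$ with $\delta=\frac w4\sqrt{c/T}$. Then $\mathrm{TV}_T\le w/2$, and Lemma E.2 gives $\pm(\rho_E(\lambda_\pm)/c-r)\gtrsim\delta/c$. Under $\lambda_+$ we compare with the policy that lets nobody wait. Under $\lambda_-$ we compare with the policy that accepts everything, which sends jobs to the waiting room at rate at least $cw$. This gives
$$\mathcal R^+(T)\ge\Big(\frac{\rho_E(\lambda_+)}c-r\Big)\mathbb E^+N,\qquad \mathcal R^-(T)\ge\Big(r-\frac{\rho_E(\lambda_-)}c\Big)\big(cwT-\mathbb E^-N\big).$$

Couple the two arrival processes so that they differ with probability at most $w/2$. Use the same internal randomization in both systems, and generate departures by thinning a common independent Poisson process of rate $c$. From a full start, $N$ is at most the number of points of this process. Hence $\mathbb E^-N-\mathbb E^+N\le cwT/2$.

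One of $\mathbb E^+N$ and $cwT-\mathbb E^-N$ is therefore at least $cwT/4$. The corresponding regret is $\gtrsim\delta T\asymp\sqrt{cT}$. ∎
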